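\documentclass[]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\gs}{\gamma_{\rm stab}}
\newcommand{\gc}{\gamma_{\rm cond}}
\newcommand{\gi}{\gamma_{\infty}}
\begin{document}

\begin{center}
{\large\bf The exact sampling exponents of least squares Jacobi regression\\
on downward closed sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}--- We study unweighted and unregularized least squares
regression on a downward closed polynomial space of dimension $m$, in any number of
variables. The $n$ sampling points have i.i.d. Beta coordinates with parameters
$(\alpha+1,\alpha+1)$, $\alpha\geq-\frac12$. We determine the critical exponent $\gs$
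above which $n\geq m^\gamma$ points make the estimator stable on every such space,
in the sense that the smallest eigenvalue of the Gram matrix stays away from zero.
It is the best constant in a one-dimensional entropy inequality. We also determine
the critical exponent $\gc$ for the condition number. The usual criterion, based on
the maximum of the Christoffel--Darboux kernel, gives the right worst-case exponents
if and only if $\alpha\geq0$. For Chebyshev sampling, that criterion asks for
$m^{\log3/\log2}\approx m^{1.585}$ points, whereas $\gc\approx1.517$ and
$1.34<\gs\leq7/5$. In this case, $O(m^{7/5}\log m)$ points suffice for stability, with
explicit constants, and the worst spaces for stability are not tensor products.

\section{Introduction}

Let $d\geq1$ and $I=[0,1]$. We observe
\begin{equation}\label{model}
Y_i=f(\mathbf X_i)+\varepsilon_i,\qquad 1\leq i\leq n,
\end{equation}
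where $f:I^d\to\mathbb R$ is unknown and the noises are i.i.d., centered, of variance
$\sigma^2$, and independent of the sampling points. The coordinates of the
$\mathbf X_i$ are i.i.d. with law
$$d\mu(x)=\frac{x^\alpha(1-x)^\alpha}{\beta(\alpha+1,\alpha+1)}\,dx,
\qquad\alpha\geq-\frac12 .$$
Integrals and norms are taken with respect to $\mu$ or to its tensor powers. Let
$\varphi_k$, $k\geq0$, be the orthonormal Jacobi polynomials of $\mu$. A finite nonempty
set $\Lambda\subset\mathbb N_0^d$ is {\it downward closed}, or {\it lower}, if
$\nu\in\Lambda$ and $\nu'\leq\nu$ coordinatewise imply $\nu'\in\Lambda$. We write
$$m=|\Lambda|,\qquad\Phi_\nu(\pmb x)=\prod_{j=1}^d\varphi_{\nu_j}(x_j),\qquad
\Phi=(\Phi_\nu)_{\nu\in\Lambda},\qquad
\mathcal P_\Lambda=\mbox{Span}\{\Phi_\nu,\ \nu\in\Lambda\}.$$
The estimator and its Gram matrix are
\begin{equation}\label{estimator}
\widehat f_\Lambda=\arg\min_{p\in\mathcal P_\Lambda}\sum_{i=1}^n
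\big(p(\mathbf X_i)-Y_i\big)^2,\qquad
G=\frac1n\sum_{i=1}^n\Phi(\mathbf X_i)\Phi(\mathbf X_i)^T .
\end{equation}
The map from the data, with their root mean square norm, to $\widehat f_\Lambda\in L^2$
has norm $\lambda_{\min}(G)^{-1/2}$. Thus $\lambda_{\min}(G)$ measures the {\it stability}
of the estimator, while $\kappa_2(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$ measures the
{\it conditioning} of the normal equations. Since $\Phi_0=1$, we always have
$\lambda_{\min}(G)\leq1\leq\lambda_{\max}(G)$.

BenSaber, Dabo-Niang and Karoui \cite{BDK} study \eqref{estimator} on tensor product
spaces. They bound $\kappa_2(G)$ and recommend the Chebyshev value $\alpha=-\frac12$.
They also point to the total degree and hyperbolic cross spaces, and leave large $d$
for future work. All these spaces are downward closed. This leads to the following
question: which power of $m$ is needed to use the estimator without regularization,
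whatever $d$ and $\Lambda$ may be?

The known answers go through the kernels
$$K_\Lambda=\sum_{\nu\in\Lambda}\Phi_\nu^2,\qquad K_N=\sum_{k=0}^N\varphi_k^2 .$$
Cohen, Davenport and Leviatan \cite{CDL} proved that $G$ is well conditioned when
$n/\log n\gtrsim\|K_\Lambda\|_\infty$. Chkifa, Cohen, Migliorati, Nobile and Tempone
\cite{CCMNT} proved that every lower set satisfies $\|K_\Lambda\|_\infty\leq m^2$ for
$\alpha=0$, and $\|K_\Lambda\|_\infty\leq m^{\log3/\log2}$ for $\alpha=-\frac12$. See
\cite{Mig} for other Jacobi weights and \cite{Adcock} for a survey. For general $\alpha$,
the best exponent in such a bound is
$$\gi=\sup_{N\geq1}\frac{\log\|K_N\|_\infty}{\log(N+1)},$$
see Lemma \ref{dom}. In the other direction, Xu and Zhang \cite{XZ} proved that the
exponent $2\alpha+2$ is necessary when $d=1$ and $\alpha>-\frac12$. For Chebyshev sampling,
however, $m\log m$ points suffice in each fixed dimension, so that the sharpness of
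$\log3/\log2$ cannot be decided with $d$ fixed. Note that $m\log m$ points always suffice
if the sampling law and the weights are adapted to $\Lambda$ \cite{CM}. Here, the
sampling law is given.\\

Our first main result identifies the critical exponent for stability. For $b\geq1$, let
$\W_b$ be the set of finite convex combinations of the functions
$$\psi_{N,b}=\frac{K_N^{1/b}}{N+1},\qquad N\geq0 .$$
Let $\Z$ be the set of nonincreasing sequences $\zeta=(\zeta_k)_{k\geq0}$ of nonnegative
numbers with sum $1$. For a univariate polynomial $p=\sum_kp_k\varphi_k$, put
$H(p,\zeta)=\sum_kp_k^2\log(1/\zeta_k)\in[0,\infty]$. In such sums, the terms with $p_k=0$
are omitted. We call $(a,b)$ {\it admissible} if $a\geq0$, $b\geq1$, $a+b\geq2\alpha+2$, and
\begin{equation}\label{adm}
b\int p^2\log W\leq a\,H(p,\zeta)\qquad
\mbox{whenever }\|p\|_2=1,\ W\in\W_b,\ \zeta\in\Z .
\end{equation}
Define
\begin{equation}\label{gs}
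\gs=\inf\{a+b:\ (a,b)\mbox{ is admissible}\}.
\end{equation}
We prove that if $\gamma>\gs$ and $n\geq m^\gamma$, then $\lambda_{\min}(G)\to1$ in
probability as $m\to\infty$, uniformly in $d$ and $\Lambda$. If $1<\gamma<\gs$, then
$\lambda_{\min}(G)\to0$ along some sequence of lower sets with $n=\lfloor m^\gamma\rfloor$.

Our second main result is the analogous statement for $\kappa_2(G)$, with the exponent
\begin{equation}\label{gc}
\gc=\inf_{s>1}\ \sup_{N\geq1}\ \frac{\log\int K_N^s}{(s-1)\log(N+1)} .
\end{equation}
For $\alpha\geq0$, the three exponents equal $2\alpha+2$. For $-\frac12\leq\alpha<0$, we
have $\gs\leq\gc<\gi$. In the Chebyshev case, they are all different:
\begin{equation}\label{values}
1.34<\gs\leq1.4,\qquad 1.516<\gc<1.518,\qquad\gi=\frac{\log3}{\log2}=1.584\ldots
\end{equation}
In this case, we also prove that for all $d$, $\Lambda$, $n$ and $0<\delta<1$,
\begin{equation}\label{explicit}
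\PP\big(\lambda_{\min}(G)\leq1-\delta\big)\leq m\exp\Big(-\frac{n\delta^2}{3m^{7/5}}\Big).
\end{equation}

Several ingredients come from earlier work. The induction on the slices of a lower set
is that of \cite{CCMNT}. It is well known that the smallest eigenvalue of a Gram matrix
can be controlled under weaker conditions than the largest one \cite{KM,Oliveira}. This
principle is used for tensor product vectors in \cite{CEMT} and on the Boolean cube in
\cite{Wein}. Our lower bound uses typical sequences and Shannon's random covering
argument from rate distortion theory \cite[Chapter 10]{CT}. The new point is that a lower
set plays two roles, which can be separated. One part of it contains a polynomial that
concentrates on some region, and another part makes $K_\Lambda$ large on that region. The
numbers $a$ and $b$ are the prices of these two parts.\\

The paper is organized as follows. Section 2 lists the classical tools that we use.
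Section 3 proves the two main theorems and gives a bound for the $L^2$ risk. Section 4
contains the computations for Chebyshev sampling. Section 5 describes what remains open.

\section{Mathematical preliminaries}

The positive constants $c,C$ may depend on $\alpha$ and on the chosen exponents, but never
on $d$ or $\Lambda$. Put $\rho(x)=\sqrt{x(1-x)}$. The classical bounds for Jacobi
polynomials \cite[Theorems 7.32.1 and 7.32.2]{Szego} state that $|\varphi_k|$ is maximal at
the endpoints, and imply
\begin{equation}\label{jac}
K_N\leq C(N+1)\min(N+1,1/\rho)^{2\alpha+1}.
\end{equation}
The endpoint value \cite[(4.5.8)]{Szego} is
\begin{equation}\label{endpoint}
\|K_N\|_\infty=\frac{N+\alpha+1}{\alpha+1}\binom{N+2\alpha+1}{N}\asymp(N+1)^{2\alpha+2}.
\end{equation}
Since $K_N\geq1$ and $\int K_N=N+1$, we have $\int\psi_{N,b}\leq1$. A polynomial $q$ of
degree at most $N$ satisfies $q^2\leq K_N\|q\|_2^2$. Hence \eqref{jac} gives
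\begin{equation}\label{edge}
\int_{\{\rho<r\}}q^2\leq C(N+1)\,r\,\|q\|_2^2,\qquad r>0 .
\end{equation}

The next two results are taken from \cite[Theorems 1.1 and 1.4]{Tropp}. In both, $S$ is a
sum of independent symmetric $m\times m$ matrices $Z_i$.\\

\noindent{\bf Matrix Chernoff Theorem:} Suppose that $0\preccurlyeq Z_i\preccurlyeq BI_m$,
and let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\E S$. For $0<\delta\leq1$,
$$\PP\big(\lambda_{\min}(S)\leq(1-\delta)\mu_{\min}\big)\leq me^{-\delta^2\mu_{\min}/2B},\quad
\PP\big(\lambda_{\max}(S)\geq(1+\delta)\mu_{\max}\big)\leq me^{-\delta^2\mu_{\max}/3B}.$$

\noindent{\bf Matrix Bernstein Theorem:} If $\E Z_i=0$, $Z_i\preccurlyeq I_m$ and
$\sum_i\E Z_i^2\preccurlyeq vI_m$, then
$\PP(\lambda_{\max}(S)\geq t)\leq m\exp\big(-t^2/(2v+2t/3)\big)$ for $t>0$.\\

Let $G^\tau\preccurlyeq G$ be obtained by keeping in \eqref{estimator} only the terms with
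$K_\Lambda(\mathbf X_i)\leq\tau$. Suppose that
$\int_{\{K_\Lambda>\tau\}}p^2\leq\eta\|p\|_2^2$ on $\mathcal P_\Lambda$, with $\eta\leq\frac12$.
Then $(1-\eta)I_m\preccurlyeq\E G^\tau\preccurlyeq I_m$, and the first theorem gives
\begin{equation}\label{trunc}
\PP\big(\mbox{spec}\,(G^\tau)\subset[1-\eta-\delta,1+\delta]\big)\geq1-2m\,e^{-\delta^2n/6\tau}.
\end{equation}

We also need three facts from convex analysis, probability and Fourier analysis.\\

\noindent{\bf Convex alternative} \cite[Theorem 21.1]{Rock}{\bf:} If finitely many real convex
functions on an interval have pointwise maximum at least $\epsilon$, then one of their convex
combinations is at least $\epsilon$ on the whole interval.\\

\noindent{\bf Large deviation lower bound} \cite[Theorem 2.3.6]{DZ}{\bf:} Fix finitely many
compactly supported laws and weights $w_j\geq0$. Let $S_t$ be a sum of independent variables,
$\lfloor w_jt\rfloor$ of which have the $j$th law. Put
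$\Psi(s)=\lim t^{-1}\log\E e^{sS_t}$ and $J(x)=\sup_{s\geq0}(sx-\Psi(s))$. For $x_1<x_2$, we
have $\PP(S_t>tx_1)\geq e^{-tJ(x_2)-o(t)}$.\\

\noindent{\bf Hausdorff--Young inequality:} For the normalized measure on the circle,
$\|\sum_jc_je^{ij\theta}\|_{8/3}\leq(\sum_j|c_j|^{8/5})^{5/8}$.

\section{Stability and convergence rates of the estimator}

\begin{theorem}\label{main}
Let $\alpha\geq-\frac12$, and let $\gs$ be given by \eqref{gs}.
\begin{itemize}
\item[(i)] For every $\gamma>\gs$, there are $c,m_0>0$ such that, for every $d$, every lower
set with $m\geq m_0$ and every $n\geq m^\gamma$,
$$\PP\big(\lambda_{\min}(G)\geq1-m^{-c}\big)\geq1-\exp(-m^c).$$
\item[(ii)] For every $1<\gamma<\gs$, there is a sequence of lower sets with $m\to\infty$
such that $\lambda_{\min}(G)\to0$ in probability when $n=\lfloor m^\gamma\rfloor$.
\end{itemize}
\end{theorem}

Note that $\gs$ is finite, since $(0,\gi)$ is admissible. We prove three lemmas for (i) and
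two for (ii).

Write the points of $I^d$ as $(x,y)\in I^{d-1}\times I$. Set $\W_b^0=\{1\}$. Let $\W_b^d$ be
the set of Borel functions $U(x)V(x,y)$ such that $U\in\W_b^{d-1}$ and $V(x,\cdot)\in\W_b$ for
every $x$. By induction, this set is convex. Indeed, for convex weights $w_i$,
$$\sum_iw_iU_iV_i=U\sum_i\frac{w_iU_i}{U}V_i,\qquad U=\sum_iw_iU_i>0 .$$
The nonempty slices $\Lambda_k=\{\nu:(\nu,k)\in\Lambda\}$ of a lower set are lower sets, and
they decrease with $k$.

\begin{lemma}\label{dom}
For every $b\geq1$ and every lower set $\Lambda$, there is $W\in\W_b^d$ with
$K_\Lambda\leq(mW)^b$. In particular, $\|K_\Lambda\|_\infty\leq m^{\gi}$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Put $r_k=K_{\Lambda_k}(x)^{1/b}$, with $r_k=0$ for an empty slice.
This sequence is nonincreasing, and $r_k=\sum_{N\geq k}(r_N-r_{N+1})$. By Minkowski's
inequality,
$$K_\Lambda(x,y)^{1/b}=\Big(\sum_k\varphi_k(y)^2r_k^b\Big)^{1/b}
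\leq\sum_N(N+1)(r_N-r_{N+1})\,\psi_{N,b}(y).$$
The coefficients on the right are nonnegative, with sum $\sum_kr_k$. So the right side is
$V(x,y)\sum_kr_k$, with $V(x,\cdot)\in\W_b$. By induction and convexity,
$\sum_kr_k\leq\sum_k|\Lambda_k|U_k=mU$, where $U_k,U\in\W_b^{d-1}$. Take $W=UV$. For $b=\gi$,
all the $\psi_{N,b}$ are at most $1$, and so is $W$.
\end{proof}

\begin{lemma}\label{tensor}
Let $b\geq1$ and $s,v>0$. Suppose that
\begin{equation}\label{onedim}
\int p^2W^s\leq\sum_kp_k^2\,\zeta_k^{-v}
\end{equation}
for all univariate polynomials $p$, all $W\in\W_b$ and all $\zeta\in\Z$. Then, for every lower
set $\Lambda$,
\begin{equation}\label{multidim}
\int p^2K_\Lambda^{s/b}\leq m^{s+v}\|p\|_2^2,\qquad p\in\mathcal P_\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{dom}, it suffices to show that $\int p^2W^s\leq m^v\|p\|_2^2$ for every
$W=UV\in\W_b^d$. We use induction on $d$. Write $p=\sum_kq_k(x)\varphi_k(y)$ with
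$q_k\in\mathcal P_{\Lambda_k}$. For each $x$, apply \eqref{onedim} in the variable $y$, with
$\zeta_k=|\Lambda_k|/m$. This gives
$$\int p^2W^s\leq\sum_k\Big(\frac m{|\Lambda_k|}\Big)^v\int q_k^2U^s
\leq m^v\sum_k\|q_k\|_2^2 .\qedhere$$
\end{proof}

Inequality \eqref{adm} is the first order form of \eqref{onedim} as $s\to0$. The next lemma goes
back from \eqref{adm} to \eqref{onedim}. No constant factor may be lost in this step, since it
would be raised to the power $d$.

\begin{lemma}\label{small}
Let $(a,b)$ be admissible, $b'>b$ and $A'>A:=a/b$. For all sufficiently small $s>0$, inequality
\eqref{onedim} holds on $\W_{b'}$ with $v=sA'$.
\end{lemma}

\begin{proof}
The constants below do not depend on $p,W,\zeta$ or $s$. Let $\|p\|_2=1$,
$\ell_k=\log(1/\zeta_k)$ and $H=H(p,\zeta)$. We may assume that $H<\infty$. Since $\zeta$ is
nonincreasing, we have $\ell_k\geq\log(k+1)$, and so $\sum_{k\geq1}p_k^2\leq2H$.

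We first replace $W=\sum_N\pi_N\psi_{N,b'}$ by a larger function. Put $\delta=1-\pi_0$,
$\theta=b/b'$ and $\eta=(1-\theta)/2$. For $N\geq1$, the arithmetic-geometric mean inequality
gives
$$\psi_{N,b'}=\psi_{N,b}^{\,\theta}\,(N+1)^{\theta-1}\leq\theta\psi_{N,b}+\eta .$$
Therefore
$$W\leq V:=U-\eta\delta,\qquad
U:=\pi_0+\sum_{N\geq1}\pi_N(\theta\psi_{N,b}+1-\theta)\in\W_b .$$
Let $F=\log V$. We have
\begin{equation}\label{threebounds}
F\geq-C\delta,\qquad\int(V-1)_+\leq\delta,\qquad V\leq C\rho^{-A}.
\end{equation}
The first bound follows from $V\geq1-\delta+\eta\delta$, and the second from
$\int\psi_{N,b}\leq1$. The third holds because \eqref{jac} gives
$K_N/(N+1)^b\leq C\rho^{-(2\alpha+2-b)_+}\leq C\rho^{-a}$.

Next, $F\leq\log U-\eta\delta/U$. By \eqref{adm}, $\int p^2\log U\leq AH$. Jensen's inequality
then gives $\int p^2/U\geq e^{-AH}$. Considering separately $H\leq1$ and $H>1$, we obtain
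\begin{equation}\label{first}
\int p^2F\leq AH-\eta\delta e^{-AH}\leq A'H-c(\delta+H).
\end{equation}

It remains to control the remainder $h(t)=e^{st}-1-st$. By \eqref{threebounds},
$h(F)\leq Cs^2\delta$ on $\{F\leq0\}$. Fix $A<A_1<A_2<A'$. For $t>0$, write $p=p_0+q+q'$, where $q$
collects the terms with $k\geq1$ and $A_2\ell_k\leq t$. These terms satisfy
$k+1\leq e^{t/A_2}$, while $\{F>t\}\subset\{\rho<Ce^{-t/A_1}\}$. Hence \eqref{edge} gives
$\int_{\{F>t\}}q^2\leq CHe^{-ct}$. Since $p^2\leq(A'/A_2)(q')^2+C(1+q^2)$, we get
$$\int_{\{F>t\}}p^2\leq\frac{A'}{A_2}\sum_{k:\,A_2\ell_k>t}p_k^2+C\mu(F>t)+CHe^{-ct}.$$
Multiply by $h'(t)$, which lies in $[0,s^2te^{st}]$, and integrate over $t>0$. By convexity,
$(A'/A_2)h(A_2\ell_k)\leq h(A'\ell_k)$. Also, $h(F_+)\leq Cs^2(V-1)_+$ for $s\leq\frac12$. Thus,
for small $s$,
\begin{equation}\label{second}
\int p^2h(F)\leq\sum_kp_k^2h(A'\ell_k)+Cs^2(\delta+H).
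\end{equation}
Since $V^s=1+sF+h(F)$, the estimates \eqref{first} and \eqref{second} yield
$$\int p^2W^s\leq\sum_kp_k^2e^{sA'\ell_k}-(cs-Cs^2)(\delta+H).$$
This proves the lemma when $s\leq c/C$.
\end{proof}

For the converse, we first show that a polynomial cannot be recovered stably if it lives where
$K_\Lambda\gg n$. Its values at the sampling points can then be cancelled by a correction of small
norm.

\begin{lemma}\label{unstable}
Consider a sequence of lower sets, sample sizes $n$, levels $\tau$ and polynomials
$p\in\mathcal P_\Lambda$ with $\|p\|_2=1$. If $n/\tau\to0$ and
$\int_{\{K_\Lambda<\tau\}}p^2\to0$, then $\lambda_{\min}(G)\to0$ in probability.
\end{lemma}

\begin{proof}
Write $p=z\cdot\Phi$ with $|z|=1$, and put
$$\xi_i=\frac{p(\mathbf X_i)}{K_\Lambda(\mathbf X_i)}\,
\mathbf 1_{\{K_\Lambda(\mathbf X_i)\geq\tau\}}\,\Phi(\mathbf X_i),\qquad u=\sum_{i=1}^n\xi_i .$$
Since $|\Phi|^2=K_\Lambda$, we have $\E|\xi_i|^2\leq1/\tau$. For a unit vector $e$, we have
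$|e\cdot\E\xi_i|\leq\tau^{-1}\int|p|\,|e\cdot\Phi|\leq1/\tau$. Hence $\E|u|^2$ and
$\E|u-\xi_i|^2$ are at most $n/\tau+(n/\tau)^2$. Moreover,
$$(z-u)\cdot\Phi(\mathbf X_i)=p(\mathbf X_i)\mathbf 1_{\{K_\Lambda(\mathbf X_i)<\tau\}}
-(u-\xi_i)\cdot\Phi(\mathbf X_i).$$
The vector $u-\xi_i$ is independent of $\mathbf X_i$. By orthonormality, we conclude that
$$\E\big[(z-u)^TG(z-u)\big]\leq2\int_{\{K_\Lambda<\tau\}}p^2+\frac{2n}\tau+\frac{2n^2}{\tau^2}
\longrightarrow0,$$
while $|z-u|\to1$ in probability.
\end{proof}

Call a triple $(h',h'',g)$ of nonnegative numbers {\it attainable} if the following holds for
every $\epsilon>0$. For all large real $t$, there are lower sets $\Lambda',\Lambda''$ in a common
dimension, and a polynomial $P\in\mathcal P_{\Lambda'}$ of norm $1$, such that
$$|\Lambda'|\leq e^{t(h'+\epsilon)},\qquad|\Lambda''|\leq e^{t(h''+\epsilon)},\qquad
\int_{\{K_{\Lambda''}<e^{t(g-\epsilon)}\}}P^2\longrightarrow0\quad(t\to\infty).$$
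Rescaling $t$ and taking products in disjoint variables shows that the attainable triples form a
convex cone.

\begin{lemma}\label{attain}
The triple $(0,1,1)$ is attainable. Moreover, let $b\geq1$, $W\in\W_b$, $\|p\|_2=1$ and
$H(p,\zeta)<\infty$. Then there is an attainable triple with
$$h'=H(p,\zeta),\qquad g-bh''=b\int p^2\log W .$$
\end{lemma}

\begin{proof}
For the first claim, take $P=1$, $\Lambda'=\{0\}$, and let $\mathcal P_{\Lambda''}$ be the affine
functions of $\lfloor e^t\rfloor$ variables. Then apply the law of large numbers to
$K_{\Lambda''}=1+\sum_j\varphi_1(x_j)^2$.

For the second claim, write $W=\sum_N\pi_N\psi_{N,b}$. Let $X$ have the law $p^2d\mu$. Given
$X=x$, draw an integer $N$ with probabilities $\pi_N\psi_{N,b}(x)/W(x)$. Put
$$R=\E\log\frac{\psi_{N,b}(X)}{W(X)},\qquad L=\E\log(N+1),\qquad h''=R+L,\qquad
g=\E\log K_N(X).$$
Here $R\geq0$, as it is a mean relative entropy, and $g-bh''=b\,\E\log W(X)$. We may assume that
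$t$ is an integer, and we work in dimension $t$. Let
$$\Lambda'=\Big\{\nu\in\mathbb N_0^t:\ \prod_j\zeta_{\nu_j}\geq e^{-t(h'+\epsilon)}\Big\}.$$
This set is lower because $\zeta$ is nonincreasing. It has at most $e^{t(h'+\epsilon)}$ elements
because $\sum_k\zeta_k=1$. Let $P$ be the normalized projection of $p^{\otimes t}$ on
$\mathcal P_{\Lambda'}$. The law of large numbers, for i.i.d. indices with law $(p_k^2)$, gives
$\|P-p^{\otimes t}\|_2\to0$. It therefore suffices to make $K_{\Lambda''}$ large on a set of
probability $1-o(1)$ under $(p^2d\mu)^{\otimes t}$.

Say that $\pmb N\in\mathbb N_0^t$ {\it covers} $\pmb x\in I^t$ if
$$\prod_j\frac{\psi_{N_j,b}(x_j)}{W(x_j)}\leq e^{t(R+\epsilon)},\qquad
\prod_j(N_j+1)\leq e^{t(L+\epsilon)},\qquad\prod_jK_{N_j}(x_j)\geq e^{t(g-\epsilon)} .$$
For $t$ independent copies of $(X,N)$, this happens with probability $1-o(1)$. Thus, outside a set
of $\pmb x$ of probability $o(1)$, it happens with conditional probability at least $\frac12$. By
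the first inequality, the vectors covering such an $\pmb x$ have $\pi^{\otimes t}$-measure at least
$\frac12e^{-t(R+\epsilon)}$.

Draw $\lceil e^{t(R+2\epsilon)}\rceil$ independent vectors with law $\pi^{\otimes t}$. Each such
$\pmb x$ is left uncovered with probability at most $\exp(-e^{t\epsilon}/2)$. By Fubini's theorem,
some list of this length covers a set of probability $1-o(1)$. Discard the vectors that violate the
second inequality, and let $\Lambda''$ be the union of the boxes $\{\nu\leq\pmb N\}$ over the
remaining ones. Then $|\Lambda''|\leq2e^{t(h''+3\epsilon)}$, and
$K_{\Lambda''}\geq e^{t(g-\epsilon)}$ at every covered point. As $\epsilon$ is arbitrary, the
triple is attainable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Choose an admissible pair, $b'>b$ and $A'>a/b$ such that $\gamma_1=b'(1+A')<\gamma$. By Lemmas
\ref{tensor} and \ref{small}, there is $s'>0$ such that
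$\int p^2K_\Lambda^{s'}\leq m^{s'\gamma_1}\|p\|_2^2$ on every $\mathcal P_\Lambda$. Take
$\gamma_1<\gamma_2<\gamma$ and $\tau=m^{\gamma_2}$. By Markov's inequality, \eqref{trunc} applies
for large $m$, with $\eta=m^{-s'(\gamma_2-\gamma_1)}$. Choosing $\delta=m^{-(\gamma-\gamma_2)/3}$
and using $G\succcurlyeq G^\tau$ gives the result.

(ii) Suppose first that $\gamma<2\alpha+2$. This case follows from \cite{XZ}, and we recall the
reason. Take $d=1$ and $r=m^{-v}$, with $\gamma/(\alpha+1)<v<2$. With probability tending to $1$,
no sampling point lies in $[0,r]$. The Chebyshev polynomial of degree $m-1$ of the interval $[r,1]$
is then bounded by $1$ on the sample. Its modulus is at least $\frac12e^{cm\sqrt r}$ on $[0,r/2]$,
so its norm tends to infinity.

Now let $2\alpha+2\leq\gamma<\gs$. We claim that some attainable triple satisfies
\begin{equation}\label{goodtriple}
g>\gamma\max(h',h'').
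\end{equation}
Otherwise, the convex cone of the points $(g-\gamma h',g-\gamma h'')$ would miss the open positive
quadrant of $\mathbb R^2$. A separating line would give $a,b\geq0$ with $a+b=\gamma$ and
$g\leq ah'+bh''$ for all attainable triples. By Lemma \ref{attain}, this implies $b\geq1$ and
\eqref{adm}. So $(a,b)$ would be admissible, which contradicts $\gamma<\gs$.

Given \eqref{goodtriple}, choose $h$ and $\epsilon>0$ with
$\max(h',h'')+\epsilon<h<(g-\epsilon)/\gamma$. For large $t$, enlarge $\Lambda'\cup\Lambda''$ to a
lower set $\Lambda$ with $m=\lceil e^{th}\rceil$, by repeatedly adding a minimal element of the
complement. Then $P\in\mathcal P_\Lambda$ and $K_\Lambda\geq K_{\Lambda''}$. Lemma \ref{unstable}
applies with $\tau=e^{t(g-\epsilon)}$.
\end{proof}

\begin{remark}
The instability in (ii) is a property of the sample. There is a polynomial of norm $1$ whose root
mean square on the sample is $\lambda_{\min}(G)^{1/2}$. Hence every reconstruction method which is
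exact on $\mathcal P_\Lambda$, linear or not, has Lipschitz constant at least
$\lambda_{\min}(G)^{-1/2}$.
\end{remark}

We turn to the condition number.

\begin{theorem}\label{cond}
Let $\alpha\geq-\frac12$, and let $\gc$ be given by \eqref{gc}.
\begin{itemize}
\item[(i)] For every $\gamma>\gc$, there are $c,m_0>0$ such that, for every $d$, every lower set
with $m\geq m_0$ and every $n\geq m^\gamma$,
$$\PP\big(\kappa_2(G)\leq1+m^{-c}\big)\geq1-m^{-c}.$$
\item[(ii)] For every $1<\gamma<\gc$, there is a sequence of boxes
$\Lambda=\prod_j\{0,\ldots,N_j\}$ with $m\to\infty$ such that $\kappa_2(G)\to\infty$ in probability
when $n=\lfloor m^\gamma\rfloor$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) There is $s>1$ such that $b=\sup_{N\geq1}\log\|K_N\|_s/\log(N+1)$ satisfies $bs<\gamma(s-1)$.
We have $b\geq1$ and $\|\psi_{N,b}\|_{bs}\leq1$. Hence $\|W\|_{bs}\leq1$ on $\W_b$, and then on
$\W_b^d$ by successive integrations. Lemma \ref{dom} gives $\int K_\Lambda^s\leq m^{bs}$. Take
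$\tau=n^{1-\epsilon}$ with $\epsilon>0$ small. Both $n\,\PP(K_\Lambda(\mathbf X_1)>\tau)$ and
$\int_{\{K_\Lambda>\tau\}}K_\Lambda$ are at most $n\,m^{bs}\tau^{-s}\leq m^{-c}$. By the first
bound, $G=G^\tau$ with probability at least $1-m^{-c}$. By the second and
$p^2\leq K_\Lambda\|p\|_2^2$, we may apply \eqref{trunc} with $\eta=m^{-c}$ and
$\delta=n^{-\epsilon/3}$. This proves (i), after decreasing $c$.

(ii) We have
\begin{equation}\label{trivial}
\int K_N^s\leq(N+1)\|K_N\|_\infty^{s-1},
\end{equation}
so that $\gc\leq\gi$. Fix $\gamma<\gamma'<\gc$. For $N\geq1$ and $s\geq0$, put
$$F_N(s)=\log\int K_N^s-\gamma'(s-1)\log(N+1).$$
These functions are continuous, convex, and positive on $[0,1]$. At each $s>1$, one of them is
positive, by \eqref{gc}. Since $\gamma'<\gi$, one of them tends to $+\infty$. By compactness,
finitely many of them have maximum at least some $\epsilon>0$ on $[0,\infty)$. The convex
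alternative provides convex weights $w_N$ with $\sum_Nw_NF_N\geq\epsilon$.

Let $\Lambda$ be the box with $\lfloor w_Nt\rfloor$ coordinates of degree $N$, for each $N$. Then
$\log m=th+O(1)$, where $h=\sum_Nw_N\log(N+1)$. Apply the large deviation lower bound to
$S_t=\log K_\Lambda(\mathbf X_1)$, for which $\Psi(s)=\sum_Nw_N\log\int K_N^s$. The choice of the
weights gives $J(\gamma'h)\leq\gamma'h-\epsilon$. Since $J$ is convex and $J(0)=0$, there are
$\gamma h<x_1<x_2$ with $J(x_2)<\gamma h$. Therefore $n\,\PP(S_t>tx_1)\to\infty$. With probability
tending to $1$,
$$\kappa_2(G)\geq\lambda_{\max}(G)\geq\frac1n\max_iK_\Lambda(\mathbf X_i)\geq\frac{e^{tx_1}}n
\longrightarrow\infty .\qedhere$$
\end{proof}

We can now decide when the criterion of \cite{CDL} has the right exponent.

\begin{corollary}
If $\alpha\geq0$, then $\gs=\gc=\gi=2\alpha+2$. If $-\frac12\leq\alpha<0$, then $\gs\leq\gc<\gi$.
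\end{corollary}

\begin{proof}
We have $\gc\geq1$ and $\kappa_2(G)\geq1/\lambda_{\min}(G)$. The two theorems and \eqref{trivial}
thus give $2\alpha+2\leq\gs\leq\gc\leq\gi$. If $\alpha\geq0$, then \eqref{endpoint} and Bernoulli's
inequality give
$$\frac{\|K_N\|_\infty}{\|K_{N-1}\|_\infty}
=\Big(1+\frac1{N+\alpha}\Big)\Big(1+\frac{2\alpha+1}N\Big)\leq\Big(1+\frac1N\Big)^{2\alpha+2},$$
and so $\gi\leq2\alpha+2$.

Let $\alpha<0$. The ratios defining $\gi$ tend to $2\alpha+2$, and the first one is
$\log_2(2\alpha+4)>2\alpha+2$. So only finitely many exceed $\gamma_0=(\gi+2\alpha+2)/2<\gi$. For
each of these $N$, we have $\int(K_N/\|K_N\|_\infty)^s\to0$, and hence
$\int K_N^s<\|K_N\|_\infty^{s-1}$ for large $s$. For the other $N$, the ratio in \eqref{gc} is at
most $\gamma_0+1/(s-1)$, by \eqref{trivial}. Taking $s$ large gives $\gc<\gi$.
\end{proof}

The usual risk bound requires only stability. Suppose that $|f|\leq M_f$, and let
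$\widehat F_\Lambda$ be $\widehat f_\Lambda$ truncated to $[-M_f,M_f]$. Let $\pi_\Lambda f$ be the
orthogonal projection of $f$ on $\mathcal P_\Lambda$.

\begin{corollary}\label{risk}
Under the assumptions of Theorem \ref{main}(i), with $m_0$ large enough,
$$\E\|f-\widehat F_\Lambda\|_2^2\leq3\|f-\pi_\Lambda f\|_2^2+\frac{2\sigma^2m}n+4M_f^2\exp(-m^c).$$
\end{corollary}

\begin{proof}
Let $\|\cdot\|_n$ be the root mean square on the sample. If $\lambda_{\min}(G)\geq\frac12$, then
$$\|f-\widehat F_\Lambda\|_2^2\leq\|f-\pi_\Lambda f\|_2^2+2\|\widehat f_\Lambda-\pi_\Lambda f\|_n^2 .$$
On the sample, $\widehat f_\Lambda-\pi_\Lambda f$ is the image of $f-\pi_\Lambda f+\varepsilon$ under
an orthogonal projection of rank at most $m$. Hence
$\E\|\widehat f_\Lambda-\pi_\Lambda f\|_n^2\leq\|f-\pi_\Lambda f\|_2^2+\sigma^2m/n$. If
$\lambda_{\min}(G)<\frac12$, the squared error is at most $4M_f^2$.
\end{proof}

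\section{Computational analysis}

In this section, we take $\alpha=-\frac12$ and prove \eqref{values} and \eqref{explicit}. The
numerical values come from elementary functions or from an exact recursion, and no simulation is
involved. Put $x=(1+\cos\theta)/2$ and $u=2\theta$. Then $\theta$ is uniform,
$\varphi_k=\sqrt2\cos k\theta$ for $k\geq1$, and
$$K_N=N+1+y_N,\qquad y_N=\sum_{j=1}^N\cos ju .$$
We have $\int y_N=0$ and $\int y_N^j\leq N^{j-1}/2$ for $j\geq2$, while $\int y_2^3=3/4$. The binomial
formula then bounds $\int K_N^4$ by $148$ for $N=2$, by $486$ for $N=3$, and by
$(N+1)^4+\frac{11}2(N+1)^3$ in general. It bounds $\int K_N^5$ by $649$, $3015$ and
$(N+1)^5+13(N+1)^4$, respectively. Consequently,
\begin{equation}\label{moments}
\int K_N^4\leq(N+1)^{23/5},\qquad\int K_N^5\leq(N+1)^6,\qquad N\geq2 .
\end{equation}

\subsection{The stability exponent}

\begin{theorem}\label{cheb}
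Let $\alpha=-\frac12$. For every lower set in any dimension,
\begin{equation}\label{sevenfifths}
\int p^2K_\Lambda\leq m^{7/5}\|p\|_2^2,\qquad p\in\mathcal P_\Lambda .
\end{equation}
Consequently, \eqref{explicit} holds and $\gs\leq7/5$.
\end{theorem}

\begin{proof}
Let $b=23/20$. We show that
\begin{equation}\label{target}
\int p^2K_N\leq(N+1)^b\sum_kp_k^2\zeta_k^{-1/4},\qquad N\geq0,\quad\zeta\in\Z .
\end{equation}
By convexity of $t\mapsto t^b$, this gives \eqref{onedim} with $s=b$ and $v=\frac14$. Lemma
\ref{tensor} then gives \eqref{sevenfifths}. By continuity, we may assume that all the $\zeta_k$ are
positive. The case $N=0$ is trivial.

Let $N\geq2$. Since $K_N$ is $\pi$-periodic in $\theta$, both sides of \eqref{target} split into the
contributions of the even and of the odd degrees. We may thus assume that $p=\sum_jc_je^{ij\theta}$,
where $j$ runs over one parity class of $\mathbb Z$. On such a class, $\sum_j\zeta_{|j|}\leq1$,
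because $\zeta$ is nonincreasing. The inequalities of H\"older and Hausdorff--Young give
$$\int p^2K_N\leq\|K_N\|_4\|p\|_{8/3}^2\leq\|K_N\|_4\Big(\sum_j|c_j|^{8/5}\Big)^{5/4}
\leq\|K_N\|_4\sum_j|c_j|^2\zeta_{|j|}^{-1/4}.$$
Together with \eqref{moments}, this is \eqref{target}.

For $N=1$, we have $K_1=2+\cos u$. Put $D(z)=2^bz^{-1/4}-2$ and $D_k=D(\zeta_k)$. We must prove that
$$\sqrt2\,p_0p_2+\frac12p_1^2+\sum_{k\geq1}p_kp_{k+2}\leq\sum_kD_kp_k^2 .$$
For $k\geq4$, we have $D_k\geq D(1/5)>5/4$. Use $p_kp_{k+2}\leq\frac14p_k^2+p_{k+2}^2$ for $k\geq3$,
and $p_2p_4\leq p_2^2/(4D_4-1)+(D_4-\frac14)p_4^2$. Two quadratic forms in two variables remain.
Since $D_0>0$ and $D_1>\frac12$, they are nonnegative provided that
\begin{equation}\label{two}
\Big(D_1-\frac12\Big)\Big(D_3-\frac14\Big)\geq\frac14,\qquad
D_0\Big(D_2-\frac1{4D_4-1}\Big)\geq\frac12 .
\end{equation}

For the first inequality, note that $D$ is decreasing and $\zeta_3\leq\min(\frac14,\frac12-\zeta_1)$.
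When $\zeta_1$ lies in $[0,0.3]$, $[0.3,0.42]$ or $[0.42,0.5]$, the product is at least
$0.498\times0.888$, $0.256\times1.068$ or $0.139\times1.922$, respectively. Each of these exceeds
$\frac14$.

For the second, suppose first that $\zeta_0\leq0.38$. Then the product is at least
$D(0.38)\big(D(\frac13)-\frac14\big)>0.55$. If $\zeta_0\geq z$, then $\zeta_k\leq(1-z)/k$ for
$k\geq1$, so that the second factor is at least
$$Q(z)=D\Big(\frac{1-z}2\Big)-\Big(4D\Big(\frac{1-z}4\Big)-1\Big)^{-1}.$$
Table \ref{tab} shows that $D(z')Q(z)>\frac12$ for any two consecutive entries $z<z'$. This covers
$\zeta_0\in[0.38,1]$ and proves \eqref{two}.

\begin{table}[h]
\centering
\begin{tabular}{cccccccc}\hline
$z$&$0.38$&$0.49$&$0.59$&$0.68$&$0.77$&$0.87$&$1$\\ \hline
$D(z)$&$0.826$&$0.652$&$0.532$&$0.443$&$0.368$&$0.297$&$0.219$\\
$Q(z)$&$0.779$&$0.952$&$1.148$&$1.378$&$1.701$&$2.310$&$-$\\ \hline
\end{tabular}
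\caption{Values of $D$ and $Q$, rounded down.}\label{tab}
\end{table}

Finally, let $Z_i=I_m-\Phi(\mathbf X_i)\Phi(\mathbf X_i)^T$. By \eqref{sevenfifths},
$\E Z_i^2\preccurlyeq\int K_\Lambda\Phi\Phi^T\preccurlyeq m^{7/5}I_m$. The matrix Bernstein theorem,
with $t=n\delta$, gives \eqref{explicit}. Theorem \ref{main}(ii) then forces $\gs\leq7/5$.
\end{proof}

\begin{remark}
By \eqref{explicit}, Corollary \ref{risk} holds in the Chebyshev case for all $m$ and $n$, with
$\exp(-m^c)$ replaced by $m\exp(-n/(12m^{7/5}))$. This applies to the total degree and hyperbolic
cross spaces in every dimension.
\end{remark}

\noindent{\bf Example 1:} We exhibit a simple unstable space. Let
$$\Lambda=\{0,1\}^d\ \cup\ \big\{\nu\in\{0,1,2\}^d:\ \nu\mbox{ has at most }0.225\,d
\mbox{ nonzero entries}\big\}.$$
By the entropy bound for binomial sums, the second set has at most $e^{0.69d}<2^d$ elements. So
$m\leq2^{d+1}$. Let $p=\sqrt{7/9}+\sqrt{2/9}\,\varphi_2$. Since $2/9<0.225$, the distance from
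$p^{\otimes d}$ to $\mathcal P_\Lambda$ tends to $0$. With $r=2-\sqrt3$, we have
$$p^2=1+\frac{4\sqrt7}9\cos u+\frac29\cos2u,\qquad
\log K_1=-\log(2r)-2\sum_{j\geq1}\frac{(-r)^j}j\cos ju .$$
Therefore
$$\int p^2\log K_1=-\log(2r)+\frac{4\sqrt7\,r-r^2}9=0.9309\ldots>1.342\log2 .$$
Since $K_\Lambda\geq\prod_jK_1(x_j)$, the law of large numbers and Lemma \ref{unstable} show that
$\lambda_{\min}(G)\to0$ in probability as $d\to\infty$, whenever $n\leq m^{1.342}$. Hence
$\gs>1.34$.\\

\noindent{\bf Example 2:} No sequence of tensor product spaces is as unstable as this. Let $p$ have
degree at most $N$. Let $e$ and $o$ be the values at $\theta=0$ of its parts of even and of odd
degrees. Since $K_N=N+\frac12+\frac12\sum_{|j|\leq N}e^{2ij\theta}$, the Cauchy--Schwarz inequality
gives
$$\int p^2K_N=\Big(N+\frac12\Big)\|p\|_2^2+\frac{e^2+o^2}2
\leq\frac{3N+2}2\|p\|_2^2\leq(N+1)^{\log_2(5/2)}\|p\|_2^2 .$$
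For a box, $\int K_\Lambda\Phi\Phi^T$ is the Kronecker product of the corresponding univariate
matrices. So \eqref{explicit} holds for boxes with $7/5$ replaced by $\log_2(5/2)<1.33$.

\subsection{The conditioning exponent}

\noindent{\bf Example 3:} Let $M_s=\int(2+\cos u)^s$ and $g(s)=\log_2M_s/(s-1)$. By Laplace's
integral, $M_k=3^{k/2}P_k(2/\sqrt3)$ for integers $k$, where $P_k$ is the Legendre polynomial. Thus
$$M_0=1,\qquad M_1=2,\qquad(k+1)M_{k+1}=2(2k+1)M_k-3kM_{k-1}.$$
This gives, to five decimals,
$$g(10)=1.51752,\qquad g(11)=1.51735,\qquad g(12)=1.51776 .$$
Since $\log M_s$ is convex, $g$ is a convex function of $1/(s-1)$. Its minimum is therefore attained
for some $s\in(10,12)$. Extending the two chords through the above values shows that this minimum lies
between $1.516$ and $1.518$. For $N\geq2$ and $s\geq5$, \eqref{moments} and
$K_N\leq2N+1\leq(N+1)^{3/2}$ give $\int K_N^s\leq(N+1)^{3(s-1)/2}$. So $N=1$ realizes the supremum in
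\eqref{gc} for $s\geq5$, and
$$\gc=\min_{s>1}\ \frac1{s-1}\log_2\Big(\frac1\pi\int_0^\pi(2+\cos u)^s\,du\Big)\approx1.517 .$$
The proof of Theorem \ref{cond}(ii) works here with the single weight $w_1=1$. Hence the sets
$\{0,1\}^d$ are extremal for conditioning.

\begin{remark}
Theorem 1 of \cite{BDK} bounds $\kappa_2(G)$ in terms of $(B_\alpha(N+1)^{2\alpha+2})^d$, and is
stated with $B_\alpha\leq1$. Example 3 shows that, for $\alpha=-\frac12$, this constant must be taken
larger than $1$.
\end{remark}

\section{Concluding remarks}

For Beta sampling with $\alpha\geq-\frac12$, we have found the two powers of $m$ at which unweighted
least squares becomes stable, and becomes well conditioned, on all downward closed spaces. Both are
given by extremal problems in one variable. For Chebyshev sampling, they differ from each other and
are smaller than $\log3/\log2$.

Three limitations should be stated. First, these are worst-case exponents: a particular space may need
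far fewer points, and we do not treat the case of equality in Theorems \ref{main} and \ref{cond}.
Second, we have not evaluated \eqref{gs} in closed form for $\alpha<0$. In the Chebyshev case, we
only locate its value between $1.34$ and $1.4$. Third, our lower bound concerns the worst perturbation
of the data. Independent noise excites all directions equally, so the mean risk may remain small for
some $\gamma<\gs$. The critical exponent for that weaker property is not determined here.

\end{document}
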